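\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[numbers,sort&compress,square]{natbib}

\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mk}[1]{\langle #1\rangle}
\newcommand{\eq}[1]{Equation~\ref{eq:#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\slip}{slip}
\DeclareMathOperator{\bad}{bad}
\DeclareMathOperator{\Rep}{Rep}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\Pen}{Pen}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\bfseries Whether switching among weighted networks can rescue cooperation under weak selection is undecidable}
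\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Switching among networks can make selection favor cooperation even when each of the networks opposes it. Su, McAvoy and Plotkin exhibited this effect and gave a linear-algebraic test that detects it for any prescribed switching pattern. Here, we show that their test cannot be extended to decide whether a suitable pattern exists. We work in their model: donation games with accumulated payoffs, death-birth updating, weak selection, and switching driven by a finite Markov chain that may have hidden states. We show that there are twelve undirected, weighted networks on a fixed, very large population such that no algorithm can decide, given a thirteenth, whether some switching pattern favors cooperation at some benefit-to-cost ratio. Each of the thirteen networks opposes cooperation at every ratio when static. The corresponding problem at any fixed rational ratio $b/c>1$ is also undecidable. When rescue is possible, no computable function of the networks bounds the number of states, or the ratio, that it requires. By contrast, in the class of networks that we use, the problem is decidable once the number of states is bounded, and the best attainable selection gradient can be approximated to any accuracy.
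\end{abstract}

\section{Introduction}
The prospects of a cooperative trait depend on who interacts with whom. Under weak selection and death-birth updating, the effect of a network is summarized by a critical value of the ratio of benefit, $b$, to cost, $c$. On a large regular network this value is close to the degree \cite{ohtsuki}, and on any network it can be found by solving a linear system \cite{allen,mcavoy}. Weak selection is thus the tractable regime of the theory. Beyond it, fixation problems can be computationally hard \cite{ibsen}.

Much recent work concerns networks that change over time \cite{li,sheng,bhaumik,meng}. Su, McAvoy and Plotkin \cite{su} treated populations that move among finitely many networks according to an exogenous Markov chain. Their framework includes periodic switching, as well as the hidden states with which they model burstiness. For each such chain, they reduced the condition for cooperation to linear algebra. They also found a version of Parrondo's paradox \cite{harmer}: networks that individually oppose cooperation at every ratio $b/c$ can favor it when combined.

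Their condition takes the switching pattern as given. Which collections of networks admit a pattern that rescues cooperation? One might hope for an answer in terms of degrees, spectra or coalescence times. Failing that, one might hope for a bound on the complexity of the patterns that have to be tried.

In this paper, we prove that neither exists for weighted networks and patterns with hidden states. Deciding whether cooperation can be rescued under weak selection is as hard as the halting problem, even for thirteen networks on a population of fixed size, twelve of which are fixed in advance. To our knowledge, this is the first undecidability result for weak selection on finite networks.

The closest earlier results come from control and automata theory. Undecidability is known for the stability of switched linear systems \cite{blondel,continuous} and for unobservable Markov decision processes \cite{madani}. For ergodic processes of the latter kind, Chatterjee et al.~\cite{chatterjee} showed that the long-run value can be approximated although the exact problem is undecidable, and we find the same dichotomy. Like Bell \cite{bell} and the earlier work described there, we encode Diophantine equations in powers of unipotent matrices. However, these results do not apply to evolution on networks, and some questions about switching networks are in fact decidable, such as whether averaging always reaches consensus \cite{olshevsky}. The known reductions choose transition matrices and rewards separately. In our setting, a single symmetric matrix determines both. Moreover, lineages move reversibly on each network, only one individual is updated per step, and the networks may be used in any order. Most of our argument is devoted to overcoming these constraints.

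\section{Results}
\subsection{Model overview}
We use the model of Ref.~\cite{su}. A \emph{network} on $N\geqslant 3$ individuals is a symmetric matrix $W=(w_{ij})$ with zero diagonal. Throughout, all off-diagonal weights are positive, so every network is connected. We write $d_i=\sum_j w_{ij}$ and $p_{ij}=w_{ij}/d_i$. Individual $i$ cooperates ($x_i=1$) or defects ($x_i=0$), and earns $u_i=\sum_j w_{ij}(bx_j-cx_i)$. In each step, a uniformly chosen individual $i$ copies an individual $j$ chosen with probability proportional to $w_{ij}(1+\delta u_j)$, where $\delta$ is the selection intensity.

A finite list of networks is \emph{admissible} if their degree vectors $(d_i)$ are proportional to one another. We consider only admissible lists, a restriction that strengthens the impossibility result. A \emph{schedule} is an irreducible Markov chain $(q_{\beta\gamma})$ on finitely many states, each labeled by a network from the list. The chain moves once after every update, independently of the strategies. Several states may carry the same label, as happens with hidden states and in periodic patterns.

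The chain starts in its stationary distribution, $\upsilon$, and a single mutant appears at a uniformly chosen node. The fixation probabilities of a cooperator and of a defector are $\rho_C$ and $\rho_D$. Both equal $1/N$ when $\delta=0$.

\subsection{Selection condition for a given schedule}
We recall the main result of Ref.~\cite{su}. For an admissible list, the reproductive values are $\pi_i=d_i/\sum_k d_k$ in every state. Let $\widetilde q_{\beta\gamma}=\upsilon(\gamma)q_{\gamma\beta}/\upsilon(\beta)$. The coalescence times satisfy $\tau_{ii}^{[\beta]}=0$ and, for $i\neq j$,
\begin{equation}\label{eq:tau}
\tau_{ij}^{[\beta]}=\frac1N+\sum_\gamma \widetilde q_{\beta\gamma}\left(\Big(1-\frac2N\Big)\tau_{ij}^{[\gamma]}+\frac1N\sum_k\Big(p_{ik}^{[\gamma]}\tau_{kj}^{[\gamma]}+p_{jk}^{[\gamma]}\tau_{ik}^{[\gamma]}\Big)\right).
\end{equation}
At $\delta=0$, one has $d\rho_C/d\delta=-d\rho_D/d\delta=b\B-c\,\C$, where
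\begin{equation}\label{eq:BC}
\begin{split}
\B&=\frac1N\sum_\beta\upsilon(\beta)\sum_{i,j,k,l}\pi_i\,p_{ij}^{[\beta]}p_{ik}^{[\beta]}w_{kl}^{[\beta]}\big(\tau_{jl}^{[\beta]}-\tau_{kl}^{[\beta]}\big),\\
\C&=\frac1N\sum_\beta\upsilon(\beta)\sum_{i,j,k,l}\pi_i\,p_{ij}^{[\beta]}p_{ik}^{[\beta]}w_{kl}^{[\beta]}\,\tau_{jk}^{[\beta]}>0 .
\end{split}
\end{equation}
As in Ref.~\cite{su}, we say that weak selection \emph{favors cooperation} if the selection gradient $b\B-c\,\C$ is positive. This happens for some $b,c>0$ exactly when $\B>0$. We then call the schedule \emph{rescuing}, and its critical ratio is $(b/c)^*=\C/\B$. If $\B\leqslant0$, the gradient is strictly negative for all $b,c>0$.

\subsection{No algorithm can recognize when rescue is possible}
We treat two questions together by studying the sign of $\B-\theta\C$. The case $\theta=0$ asks whether cooperation is favored at some ratio, and the case $\theta=c/b$ asks whether it is favored at a given ratio. Fix a standard enumeration of Turing machines, each run on empty input.

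\begin{theorem}\label{thm:main}
There is a population size $N$ with the following property. For every rational $\theta\in[0,1)$, there are twelve networks on $N$ nodes, and an algorithm that produces a thirteenth from any $m\in\mathbb N$, such that:
\begin{enumerate}
\item[(i)] the thirteen networks have rational weights and form an admissible list;
\item[(ii)] each of them has $\B-\theta\C<0$ when static;
\item[(iii)] if machine $m$ halts, then some periodic schedule has $\B-\theta\C>0$;
\item[(iv)] if machine $m$ does not halt, then every schedule has $\B-\theta\C\leqslant0$.
\end{enumerate}
\end{theorem}

For example, with $\theta=0$, there is a thirteenth network for which cooperation can be rescued if and only if Goldbach's conjecture is false. The theorem also gives lower bounds on what a rescue may require.

\begin{corollary}\label{cor:bounds}
Consider the lists of Theorem~\ref{thm:main} with $\theta=0$. No algorithm decides which of them have a rescuing schedule. Among those that do, no computable function of the list bounds the least number of states of a rescuing schedule. Likewise, no computable function bounds the infimum of $(b/c)^*$ over rescuing schedules.
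\end{corollary}

\subsection{How switching networks can evaluate a polynomial}
Our population consists of strongly tied pairs, or dyads, with weak ties between them. Four individuals form a heavily weighted core that opposes cooperation and nearly cancels the advantage provided by the dyads. All thirteen networks are small perturbations of this structure.

Three of the networks form a \emph{clock}. Using them in cyclic order gives $\B-\theta\C=0$ exactly, and each departure from this order has a definite cost. The clock supplies the irreversibility that a single network lacks. Over one cycle, three symmetric matrices multiply to a matrix with nontrivial Jordan blocks. Certain correlations between dyads therefore depend polynomially on the number of elapsed cycles, apart from a common exponential decay.

The other ten networks are \emph{markers}, each of which can stand in for the first clock network. A marker used in isolation has no net effect. Repeating a marker is costly, as is using markers out of order. When all ten appear in order, separated by $n_1,\dots,n_9$ unmarked cycles, they contribute a positive multiple of $1-2f_m(n_1,\dots,n_9)^2$, where $f_m$ is an integer polynomial stored in the first marker. A schedule can thus favor cooperation only if its waiting times solve the equation $f_m=0$.

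\subsection{What can be computed}
The obstruction depends on allowing arbitrarily many states and on asking for the exact sign of the gradient.

\begin{proposition}\label{prop:positive}
For admissible lists with rational weights, and rational $\theta$:
\begin{enumerate}
\item[(i)] given $L$, it is decidable whether some schedule with at most $L$ states has $\B-\theta\C>0$;
\item[(ii)] the supremum of $\B-\theta\C$ over all schedules can be computed to any prescribed additive accuracy.
\end{enumerate}
\end{proposition}

By (i), a search over $L$ terminates whenever rescue is possible. Together with Theorem~\ref{thm:main}, this shows that the rescue problem for admissible rational lists is equivalent to the halting problem.

\section{Discussion}
The condition of Su, McAvoy and Plotkin settles the first-order effect of any one schedule. Our result marks a limit on how far that theory can be taken. No computable property of a list of weighted networks is both necessary and sufficient for switching to rescue cooperation. A search through schedules also has no computable stopping rule. The difficulty is already present at first order in the selection intensity, in a population of fixed size, and with reproductive values that never change.

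The construction is not a model of a natural population. The population is enormous, the rescuing schedules switch at every step, and the weights are tuned exactly. Very small selective advantages are unavoidable in such a result, since a computable lower bound on them would make the problem decidable by Proposition~\ref{prop:positive}. Useful sufficient conditions, such as those based on community structure in Ref.~\cite{su}, are not ruled out.

The number thirteen comes from three clock networks and ten markers, which delimit nine unknowns. We do not know whether the problem is undecidable for two networks, or for unweighted networks.

\section{Methods}
Here we give the reduction and the construction. Propositions~\ref{prop:clock} and \ref{prop:markers} are proved in Supplementary Information. We fix $\theta$ throughout.

\subsection{Analysis of periodic schedules}
Write an admissible list as $(s_aW_a)$, where the \emph{scales} $s_a$ are positive and the $W_a$ have a common degree matrix $D=\diag(d_i)$. We call the indices $a$ \emph{letters}. Let $J$ be the all-ones matrix, and let $\off$ set the diagonal of a matrix to zero. For a network $W$ with $P=D^{-1}W$, and a symmetric matrix $\tau$ with zero diagonal, define
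\begin{equation}\label{eq:Ml}
\begin{split}
M\tau&=\off\Big[\Big(1-\frac2N\Big)\tau+\frac1N\big(P\tau+\tau P^{\top}\big)\Big],\\
\ell(\tau)&=\sum_{i,j}H_{ij}\tau_{ij},\qquad H=\big(WD^{-1}W-D\big)\big(W-\theta D\big).
\end{split}
\end{equation}
Let $M_a$ be the operator of $W_a$, and let $\ell_a$ be $s_a$ times the functional of $W_a$. Since $\pi_ip_{ij}p_{ik}=w_{ji}w_{ik}/(d_i\tr D)$, \eq{BC} becomes
\[
\Gamma:=N\tr(D)\,(\B-\theta\C)=\sum_\beta\upsilon(\beta)\,\ell_{a(\beta)}\big(\tau^{[\beta]}\big),
\]
where $a(\beta)$ is the label of state $\beta$.

The operator $M$ has nonnegative coefficients, and its row sum at the pair $\{i,j\}$ is $1-(p_{ij}+p_{ji})/N$. Thus $\|M_a\|\leqslant\lambda<1$ in the maximum norm. For every two-sided sequence of letters $(a_t)$, the recurrence
\begin{equation}\label{eq:rec}
\tau_{t+1}=\off(J)/N+M_{a_t}\tau_t
\end{equation}
has a unique bounded solution. If two sequences agree at the $k$ times preceding $t$, their states $\tau_t$ differ by at most $2\lambda^k/(N(1-\lambda))$.

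We call $\ell_{a_t}(\tau_t)$ the \emph{reward} at time $t$. For a nonempty word $u$, let $F(u)$ be the total reward over $|u|$ consecutive steps of the sequence that repeats $u$ forever. Then $F$ is invariant under rotation of $u$, and $F(u^k)=kF(u)$.

\begin{lemma}\label{lem:words}
The periodic schedule that repeats $u$ has $\Gamma=F(u)/|u|$. Moreover, there is a constant $C$, computable from a rational list, such that every schedule and every $k\geqslant1$ satisfy
\[
\Gamma\leqslant\max_{|u|=k}F(u)/k+C/k .
\]
\end{lemma}
\begin{proof}
Run the chain $(\beta_t)$ in stationarity. Given $\beta_{-1}$, the state $\tau_{-1}$ is independent of $\beta_0$. Hence the matrices $\E[\tau_0\mid\beta_0=\beta]$ solve \eq{tau}, whose solution is unique by contraction. It follows that $\Gamma=\E\,\ell_{a_0}(\tau_0)$, which gives the first claim. For the second, $k\Gamma$ is the expected total reward at times $1,\dots,k$. This total differs from $F(a_1\cdots a_k)$ by at most $C=2\max_a\|\ell_a\|/(N(1-\lambda)^2)$.
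\end{proof}

In particular, some schedule has $\Gamma>0$ if and only if some word has $F(u)>0$.

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Part (ii) follows from Lemma~\ref{lem:words}. For (i), there are finitely many labelings and irreducible supports on at most $L$ states. For each, we must decide whether a system of polynomial equations and inequalities in $q$, $\upsilon$ and $\tau$ has a real solution. This is decidable by Tarski's theorem \cite{tarski}.
\end{proof}

We now regard $F(u)$ as a function of the \emph{parameters} of the list, namely the scales and the entries of the $W_a$. Equations~\ref{eq:Ml} and \ref{eq:rec} define this function for all positive parameters, using the degree matrix of each $W_a$.

\begin{lemma}\label{lem:cut}
On any compact set of positive parameters, $F(uv)-F(u)-F(v)$ and its partial derivatives of order at most three are bounded uniformly in the words $u$ and $v$.
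\end{lemma}
\begin{proof}
On a complex neighborhood of the compact set, we still have $\|M_a\|\leqslant\lambda'<1$. There, the states are holomorphic in the parameters and uniformly bounded. The $k$th letter of $u$ is preceded by the same $k-1$ letters whether we repeat $u$ or $uv$, so its two rewards differ by $O(\lambda'^k)$. The same holds for $v$. Summing over $k$ bounds the function, and Cauchy's estimates bound its derivatives.
\end{proof}

\subsection{Networks of dyads}
Let $N=2n+4$, and divide the nodes into $n+2$ pairs. Two pairs form the \emph{core}. The others, $\{x^+,x^-\}$ for $x=1,\dots,n$, are the \emph{dyads}. The \emph{base network} $W$ has parameters $0<\eps\leqslant1/(2N)$ and $g\geqslant0$. Give weight $p=1-(N-2)\eps$ to each of the $n+2$ pairs and weight $\eps$ to every other edge. Then add $g$ to each of the six edges within the core. Degrees equal $1+3g$ in the core and $1$ elsewhere.

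Let $v_x$ be the vector with entries $\pm1/\sqrt2$ at $x^\pm$ and zero elsewhere, and let $\mathcal U$ be the span of these vectors. As with two-fold covers of graphs \cite{bilu}, we can place a signed matrix on $\mathcal U$ while keeping the weights positive. Let $C_x$ be the symmetric matrix with entry $-1$ on the edge $x^+x^-$, entry $1/4$ on the eight edges from dyad $x$ to the core, and entry $-1/6$ on the six core edges. For a small symmetric $n\times n$ matrix $X$, put
\[
W(X)=W+\sum_{x\neq y}X_{xy}\,v_xv_y^\top+\sum_xX_{xx}\,C_x .
\]
This is a network with the same degrees as $W$, and it is rational if $\eps$, $g$ and $X$ are. It acts on $\mathcal U$ as $X-pI$, and its action on $\mathcal U^\perp$ depends only on the diagonal of $X$. We write $M[X]$ and $\ell[X]$ for its operator and functional.

All matrices $\tau$ below are invariant under exchanging $x^+$ and $x^-$ in all dyads at once, so they preserve $\mathcal U$ and $\mathcal U^\perp$. For such a $\tau$, and for a symmetric $n\times n$ matrix $Y$, define
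\[
S(\tau)_{xy}=-v_x^\top\tau v_y,\qquad \iota(Y)=-\off\sum_{x,y}Y_{xy}\,v_xv_y^\top .
\]
Let $e_x$ be the symmetric indicator matrix of the edge $x^+x^-$. If $Y$ is diagonal, then $\iota(Y)=\frac12\sum_xY_{xx}e_x$. If $Y$ has zero diagonal, then $S(\iota(Y))=Y$. Finally, set
\[
\mu=1-\frac{2(1+p)}N,\qquad R(z)=\big(1-(z-p)^2\big)(z-p-\theta),\qquad \{X,Y\}=XY+YX .
\]
On $\mathcal U$, the matrix $D$ is the identity and the matrix $H$ of $W(X)$ is $-R(X)$. Substitution in \eq{Ml} therefore gives, for symmetric $E$ and $Z$ with zero diagonal,
\begin{equation}\label{eq:id}
\begin{aligned}
\big(M[X+E]-M[X]\big)\tau&=\iota\big(\{E,S(\tau)\}\big)/N,\\
\big(\ell[X+E]-\ell[X]\big)(\tau)&=\tr\big((R(X+E)-R(X))\,S(\tau)\big),\\
M[X]\,\iota(Z)&=\iota\big(\mu Z+\{X,Z\}/N\big),\\
\ell[X]\big(\iota(Z)\big)&=\tr\big(R(X)Z\big).
\end{aligned}
\end{equation}

\subsection{The clock}
Suppose that every letter is assigned a \emph{phase} in $\mathbb Z/3\mathbb Z$, with the letters $0,1,2$ having phases $0,1,2$. Reading $u$ cyclically, let $\slip(u)$ count the steps at which the phase does not increase by one.

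For three networks $s_aW(X_a)$, $a=0,1,2$, let $\tau^*$ be the state at an occurrence of $0$ in the sequence that repeats $012$. Let
\[
\Psi(\tau)=\ell_1(\tau)+\ell_2(M_1\tau)+\ell_0(M_2M_1\tau)+\ell_1(M_0M_2M_1\tau)+\cdots
\]
be the total later reward due to a perturbation $\tau$ introduced just after such an occurrence.

\begin{proposition}\label{prop:clock}
For every $n\geqslant6$ and $\theta\in[0,1)$, there are a base network with rational $\eps$, three networks $s_aW(X_a)$ with $X_a$ supported on the first six dyads, and $\kappa>0$, such that:
\begin{enumerate}
\item[(i)] $F(012)=0$, and $F(u)\leqslant-\kappa\slip(u)$ for all words $u$;
\item[(ii)] $\ell_0(\tau^*)\neq0$, the matrix $S(\tau^*)$ is positive definite, and $s_0R'(0)+\Psi(e_x)/N<0$ for every dyad $x$.
\end{enumerate}
\end{proposition}

We call these three networks the \emph{clock}. The next lemma shows that the clock controls the phases of any nearby list. It is in the spirit of the stability of optimal periodic orbits in ergodic optimization \cite{yuan}.

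\begin{lemma}\label{lem:lock}
There is $\varrho>0$ with the following property. Consider thirteen letters, covering all three phases, each with parameters within $\varrho$ of the clock network of its phase. Then $F(a)<0$ for every letter $a$. If $F\leqslant0$ on all words without slips, then $F\leqslant0$ on all words.
\end{lemma}
\begin{proof}
A one-letter word has a slip, so the first claim follows from Proposition~\ref{prop:clock}(i) by continuity. Now let $\slip(u)=k>0$. Rotate $u$ and cut it at its slips into $k$ pieces. Append at most two letters to each piece to obtain words $u_1,\dots,u_k$ without slips. By Lemma~\ref{lem:cut}, the function $F(u)-\sum_iF(u_i)$ has gradient $O(k)$ near the clock parameters. When each letter equals the clock network of its phase, this function is at most $-\kappa k$. It therefore remains negative within a distance $\varrho$ that does not depend on $u$.
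\end{proof}

\subsection{The thirteen networks}
We use the nine unknowns theorem of Matiyasevich (see Jones \cite{jones}; the statement also follows from Sun \cite[Theorem~1.1(i)]{sun}). For every recursively enumerable set $\mathcal H\subseteq\mathbb N$, there is an integer polynomial $f$ such that $m\in\mathcal H$ if and only if $f_m(z):=f(m,z_1,\dots,z_9)$ has a zero in $\mathbb N^9$, where $\mathbb N=\{0,1,\dots\}$. We take $\mathcal H$ to be the halting set. Identify the polynomials in $z_1,\dots,z_9$ of degree at most $2\deg f$ with $\mathbb R^{n_0}$, using the monomials ordered by degree.

\paragraph{Counting cycles.}
For a rational $\omega>0$, let $U_i$ be the operator that substitutes $z_i+\omega$ for $z_i$. It is upper triangular with unit diagonal, and it tends to $I$ as $\omega\to0$. We factor it into three symmetric matrices (compare Ballantine \cite{ballantine}). Take a rational diagonal matrix $\Lambda$ with distinct entries near $1$. Then $\Lambda U_i=G_i\Lambda G_i^{-1}$, where $G_i$ is rational and upper triangular with unit diagonal, and $G_i\to I$ as $\omega\to0$. Hence
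\begin{equation}\label{eq:factor}
U_i=A_{i2}A_{i1}A_{i0},\qquad A_{i2}=\Lambda^{-1},\quad A_{i1}=G_i\Lambda G_i^\top,\quad A_{i0}=(G_iG_i^\top)^{-1}.
\end{equation}
These factors are symmetric and rational. Choosing first $\Lambda$ and then $\omega$ makes them as close to $I$ as we wish. Put $B_i=A_{i2}A_{i1}$.

\paragraph{Cells and links.}
Take $n=65+9n_0$ and divide the dyads into \emph{cells}. The six clock dyads form one cell. The other cells are the vertices of the following disjoint graphs, which we call \emph{gadgets}. Each link of a gadget is owned by one of ten markers, $\mk0,\dots,\mk9$.
\begin{itemize}
\item For each $j=0,\dots,9$, a \emph{repetition gadget} has two one-dyad cells and one link, owned by $\mk j$.
\item For each $j=0,\dots,8$, an \emph{order gadget} is a cycle of four one-dyad cells. One link is owned by $\mk{j+1}$ and the other three by $\mk j$.
\item The \emph{polynomial gadget} is a cycle of cells $V_0,\dots,V_{11}$. Each of $V_1,\dots,V_9$ has $n_0$ dyads, and the other three cells have one each. For $j\leqslant8$, the link $V_jV_{j+1}$ is owned by $\mk j$. The remaining three links are owned by $\mk9$.
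\end{itemize}

\paragraph{Three background networks.}
Start from the clock, and choose small rationals $y_1>y_2>y_3>0$. Extend each $X_a$ to a matrix that is block diagonal with respect to the cells. Its entry is $y_1$ on each repetition cell, $y_2$ on each order cell, and $0$ on $V_0$, $V_{10}$ and $V_{11}$. Its block on $V_i$, $1\leqslant i\leqslant9$, is $N\mu(A_{ia}-I)$, chosen to have operator norm at most $y_3$.

Next replace $g$, $s_1$, $s_2$ and the clock entries by nearby rationals. The states do not depend on the scales, and $\ell_0(\tau^*)\neq0$. We can therefore restore $F(012)=0$ by a small change of $s_0$, and the new $s_0$ is rational. If all these changes are small enough, the three networks lie within $\varrho/2$ of the clock, Proposition~\ref{prop:clock}(ii) still holds, and
\begin{equation}\label{eq:repel}
s_0R'(y_1)+\Psi(e_x)/N<0\qquad\text{for every dyad }x.
\end{equation}
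These are the \emph{background} networks. In the rest of Methods and in Section~\ref{si:markers}, the symbols $X_a$, $s_a$, $\tau^*$ and $\Psi$ refer to them. We put $\nu_i=\mu+2y_i/N$, so that $0<\nu_3<\nu_2<\nu_1<1$.

The matrix $S^*=S(\tau^*)$ is block diagonal. Indeed, exchanging $x^+$ and $x^-$ throughout one cell preserves the background networks, and hence $\tau^*$, but it negates the blocks between that cell and the others. Let $S_0$ (a scalar) and $S_1$ be the blocks of $S^*$ on $V_0$ and $V_1$.

\paragraph{Ten markers.}
Let $\varphi_m\in\mathbb Q^{n_0}$ be the positive multiple of $2f_m(z/\omega)^2-1$ whose coefficients have largest absolute value $1$. Take small rationals $\eps_1\geqslant\eps_2\geqslant\eps_3>0$. The symmetric matrix $E_j$ is supported on the blocks corresponding to the links of $\mk j$. Its entry is $\eps_1$ on a repetition link and $\eps_2$ on an order link. In the polynomial gadget, its blocks are
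\begin{align*}
(E_0)_{V_1V_0}&=\eps_3\,(S_1+S_0I)^{-1}B_1^{-1}\varphi_m,\\
(E_j)_{V_{j+1}V_j}&=\eps_3\,B_{j+1}^{-1}\qquad(1\leqslant j\leqslant8),\\
(E_9)_{V_{10}V_9}&=\eps_3\,\mathrm{ev}_0,\qquad (E_9)_{V_{11}V_{10}}=(E_9)_{V_0V_{11}}=\eps_3,
\end{align*}
where the row vector $\mathrm{ev}_0$ evaluates a polynomial at the origin.

Marker $\mk j$ has phase $0$ and is the network $\widetilde s_jW(X_0+E_j)$, with its scale defined by
\begin{equation}\label{eq:tune}
\widetilde s_j\,\ell[X_0+E_j](\tau^*)=s_0\,\ell[X_0](\tau^*).
\end{equation}
The right-hand side is nonzero. Thus, for small $\eps_1$, the scale $\widetilde s_j=s_0+O(\eps_1)$ is positive and rational, and Lemma~\ref{lem:lock} applies. These estimates are uniform in $m$.

\subsection{Proof of the main result}
Consider the sequence that repeats a word $u$ without slips. Sums over tuples of times are taken modulo translation by $|u|$. Define
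\[
\Rep(u)=\sum_{j}\ \sum_{\substack{s<t\\ a_s=a_t=\mk j}}\nu_1^{\,t-s},\qquad
\Inv(u)=\sum_{j}\ \sum_{\substack{s<t\\ a_s=\mk{j+1},\ a_t=\mk j}}\nu_2^{\,t-s}.
\]
A \emph{run} is a tuple $t_0<\dots<t_9$ with $a_{t_j}=\mk j$ for all $j$. Other markers may occur in between. The \emph{waiting times} $n_i\in\mathbb N$ of a run are given by $t_i-t_{i-1}=3(n_i+1)$.

\begin{proposition}\label{prop:markers}
The rationals $\eps_1,\eps_2,\eps_3$ can be chosen arbitrarily small, and independently of $m$, so that every word $u$ without slips satisfies
\begin{equation}\label{eq:main}
F(u)=K_m\sum_{\text{runs}}\mu^{3(n_1+\dots+n_9)}\big(1-2f_m(n_1,\dots,n_9)^2\big)-\Pen(u),
\end{equation}
where $0\leqslant\Pen(u)\leqslant C\big(\Rep(u)+\Inv(u)\big)$. The positive constants $K_m$ and $C$ do not depend on $u$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The background networks and $\mk1,\dots,\mk9$ do not depend on $m$. The network $\mk0$ is obtained from $m$ by rational arithmetic with finitely many fixed rational constants. Part (i) holds by construction, and part (ii) follows from Lemma~\ref{lem:lock}.

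If machine $m$ does not halt, then $f_m^2\geqslant1$ on $\mathbb N^9$. By \eq{main}, $F\leqslant0$ on words without slips. Lemmas~\ref{lem:lock} and \ref{lem:words} now give (iv).

If machine $m$ halts, choose a zero $(n_1,\dots,n_9)$ of $f_m$, and consider
\[
u_k=\mk0\,12\,(012)^{n_1}\,\mk1\,12\,(012)^{n_2}\cdots\mk8\,12\,(012)^{n_9}\,\mk9\,12\,(012)^k .
\]
The run lying within one copy of $u_k$ contributes a positive amount that does not depend on $k$. Every other run, and every pair counted in $\Rep$ or $\Inv$, spans more than $3k$ steps. Uniformly in $k$, the number of such tuples is at most polynomial in their span, and their terms decay exponentially in it. Their total therefore tends to zero. Thus $F(u_k)>0$ for large $k$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
The first claim is immediate. A computable bound on the number of states would decide halting, by Proposition~\ref{prop:positive}(i). Finally, suppose that $K$ is a computable bound on the infimum of $(b/c)^*$. Since $\tau_{ij}^{[\beta]}\geqslant1/N$ for $i\neq j$, \eq{BC} gives a computable $\C_0>0$ such that $\C\geqslant\C_0$ for all schedules. Then either $\sup\B\leqslant0$ or $\sup\B\geqslant\C_0/(K+1)$. Proposition~\ref{prop:positive}(ii) distinguishes these cases, which again decides halting.
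\end{proof}

\clearpage
\begin{center}\Large\textbf{Supplementary Information}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{SI.\arabic{section}}
\renewcommand{\theequation}{SI.\arabic{equation}}

\section{Analysis of the base network}
In this section, $M$ and $\ell$ refer to the base network, and implied constants depend only on $N$ and $\theta$. Let $\bar\tau$ be the fixed point of \eq{rec}, and let $r(g)=\ell(\bar\tau)$ be the static reward. Put $h_k=\ell(M^ke_x)$, which by symmetry does not depend on the dyad $x$.

For $i\neq j$, the fixed-point equation reads $2\bar\tau_{ij}=1+(P\bar\tau+\bar\tau P^\top)_{ij}$, so $\bar\tau_{ij}\geqslant1/2$. Since $p_{ij}+p_{ji}\geqslant\eps$, we have $\|M\|\leqslant1-\eps/N$, so $\bar\tau_{ij}\leqslant1/\eps$. By symmetry, $S(\bar\tau)=TI$ with $T=\bar\tau_{x^+x^-}\geqslant1/2$.

\begin{lemma}\label{lem:base}
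There is $g_1>0$ such that $r(0)>0>r(g_1)$ for all sufficiently small $\eps$. Moreover, $\sum_{k\geqslant0}|h_k|=O(\eps)$ uniformly for $g\in[0,g_1]$.
\end{lemma}
\begin{proof}
When $g=0$, we have $D=I$ and
\[
(I-P)\bar\tau+\bar\tau(I-P)=J-\diag(\sigma_i),\qquad\sigma_i=1+2(P\bar\tau)_{ii}>0 .
\]
Summing all entries gives $\sum_i\sigma_i=N^2$, the remeeting-time identity of Ref.~\cite{allen}. Multiplying by $(I+P)(P-\theta I)$ and taking the trace gives
\[
2r(0)=\sum_i\big((P^2)_{ii}-\theta\big)\sigma_i-2(1-\theta)N\geqslant(p^2-\theta)N^2-2(1-\theta)N .
\]
This is positive for small $\eps$.

Let $H^0$ be the matrix $H$ at $\eps=0$. It vanishes outside the core. On the core it is smooth in $g$ and vanishes at $g=0$, and its off-diagonal entries are $-\frac23(1+3\theta)g^2+O(g)$ as $g\to\infty$. The matrix $D$ does not depend on $\eps$, and $D^{-1}W$ is stochastic. Hence each of the two factors of $H$ is $O(1+g)$ and differs by $O(\eps)$ from its value at $\eps=0$, so
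\[
H-H^0=O\big(\eps(1+g)\big).
\]
Using $1/2\leqslant\bar\tau_{ij}\leqslant1/\eps$, we obtain $r(g)\leqslant-4g^2+O(g)$ for large $g$, uniformly in $\eps$. This provides $g_1$.

Now let $g\leqslant g_1$, and put $G=\sum_kM^ke_x$. Then $G\geqslant0$ and $G=e_x+MG$. As $\|M\|<1$, the largest entry of $G$ occurs at $\{x^+,x^-\}$. The row sum of $M$ there is $1-2p/N$, so all entries of $G$ are at most $N/(2p)\leqslant N$. Let $G_{ij}$ be the largest entry within the core. Then
\[
2G_{ij}=(PG+GP^\top)_{ij}\leqslant(2-p_{ij}-p_{ji})G_{ij}+2N^2\eps .
\]
Since $p_{ij}=p_{ji}\geqslant g/(1+3g)$, it follows that $gG_{ij}=O(\eps)$. Finally, $H$ is $O(g+\eps)$ on the core and $O(\eps)$ elsewhere. Therefore $\sum_k|h_k|\leqslant\sum_{i',j'}|H_{i'j'}|G_{i'j'}=O(\eps)$.
\end{proof}

\section{Construction of the clock}
We prove Proposition~\ref{prop:clock} by choosing, in order, a small overlap $\zeta$, the weight $\eps$, a small amplitude $\eta$, the weight $g$, and the scales.

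Let $\xi_0,\xi_1,\xi_2\in\mathbb R^3$ be unit vectors with $\xi_0\cdot\xi_1=\zeta$ and $\xi_0\cdot\xi_2=\xi_1\cdot\xi_2=0$. Let $\Xi_a$ be the symmetric matrix whose entries at $(1,2)$, $(3,4)$ and $(5,6)$ are the coordinates of $\xi_a$, and whose other entries on or above the diagonal vanish. We take $X_a=\eta\,\Xi_a$. Along the sequence that repeats $u$, define
\[
Q_t=\sum_{k\geqslant1}\mu^{k-1}\,\xi_{a_t}\cdot\xi_{a_{t-k}},\qquad Q(u)=\sum_{t=1}^{|u|}Q_t .
\]
For the words $012$ and $021$, the values of $Q_t$ at the letters $0,1,2$ form the vectors
\begin{equation}\label{eq:Qpm}
Q^+=\frac{\mu^2\mathbf 1+\zeta(\mu,1,0)}{1-\mu^3},\qquad Q^-=\frac{\mu^2\mathbf 1+\zeta(1,\mu,0)}{1-\mu^3},
\end{equation}
where $\mathbf 1=(1,1,1)$. These vectors have the same mean, which we denote by $\bar Q$.

Let $\bad(u)$ count the times $t\in\{1,\dots,|u|\}$ at which $a_t,a_{t+1},a_{t+2}$ are not all different. If $\bad(u)=0$, then a rotation of $u$ is a power of $012$ or of $021$, which we regard as a single piece. Otherwise, cut the cyclic word after each such $t$, and split off at most two letters from each end of every segment. This writes a rotation of $u$ as a product of at most $5\bad(u)$ \emph{pieces}, each a single letter, a power of $012$, or a power of $021$.

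The next lemma uses the convexity argument familiar from repulsive lattice gases \cite{hubbard}.

\begin{lemma}\label{lem:convex}
There are $\zeta\in(0,1)$ and $c_0>0$, depending only on $N$, such that $Q(u)-\bar Q|u|\geqslant c_0\bad(u)$ for all words $u$ and all $\mu\in[1-4/N,1-2/N]$.
\end{lemma}
\begin{proof}
First let $\zeta=0$. Let $L_{t,k}$ be the distance from $t$ back to the $k$th previous occurrence of the letter $a_t$. Then $Q(u)=\sum_{t,k}\mu^{L_{t,k}-1}$ and $\bar Q=\sum_k\mu^{3k-1}$. Each letter that occurs in $u$ contributes $k|u|$ to $\sum_tL_{t,k}$, so this sum is at most $3k|u|$. Bounding the convex, decreasing function $L\mapsto\mu^{L-1}$ below by its tangent at $3k$ gives
\[
\sum_t\mu^{L_{t,k}-1}\geqslant|u|\,\mu^{3k-1}.
\]
For $k=1$, strict convexity improves this bound by a fixed positive amount for each $t$ with $L_{t,1}\neq3$. There are at least $\bad(u)/2$ such times, since a repeated letter among $a_t,a_{t+1},a_{t+2}$ forces $L_{t+1,1}=1$ or $L_{t+2,1}\leqslant2$. This proves the inequality for $\zeta=0$.

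The quantity $Q(u)-\bar Q|u|$ is affine in $\zeta$. Its slope vanishes on powers of $012$ and $021$, and it is bounded on single letters. It is also additive under concatenation up to a bounded error, because $\mu^k$ decays geometrically. The slope is therefore $O(\bad(u))$, and the inequality persists for small $\zeta$ with half the constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clock}]
Fix $\zeta$ as in Lemma~\ref{lem:convex}. For now, take all scales equal to $1$ and let $g$ range over $[0,g_1]$.

\emph{Expansion in $\eta$.} By \eq{id}, we have $\tau_t=\bar\tau+\eta\,\iota(Z_t)+\eta^2\tau_t^{(2)}+O(\eta^3)$, where
\[
Z_{t+1}=\mu Z_t+\frac{2T}N\,\Xi_{a_t},\qquad \tau^{(2)}_{t+1}=M\tau^{(2)}_t+\frac1N\,\iota\big(\{\Xi_{a_t},Z_t\}\big).
\]
Each product $\Xi_a\Xi_{a'}$ is diagonal, with trace $2\,\xi_a\cdot\xi_{a'}$. Thus $\Xi_{a_t}Z_t$ is diagonal, with trace $4TQ_t/N$. The first-order term of the reward vanishes because $\tr\Xi_a=\tr Z_t=0$. The reward at time $t$ is therefore
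\begin{equation}\label{eq:second}
r(g)+\eta^2R''(0)T+\eta^2\,\frac{4T}N\Big(R'(0)Q_t+\frac1N\sum_{k\geqslant0}h_kQ_{t-1-k}\Big)+O(\eta^3).
\end{equation}
For fixed $\eps$, the error is uniform in the word, in $t$ and in $g$. The coefficient of $\eta^2$ in $F(u)$ is thus $R''(0)T|u|-\alpha Q(u)$, where
\[
\alpha=-\frac{4T}N\Big(R'(0)+\frac1N\sum_kh_k\Big).
\]

Let $r^+,r^-\in\mathbb R^3$ list the rewards at the letters $0,1,2$ for the words $012$ and $021$. Equations~\ref{eq:Qpm} and \ref{eq:second}, together with Lemma~\ref{lem:base}, give
\begin{equation}\label{eq:det}
\det(\mathbf 1,r^+,r^-)=\eta^4\Big(\frac{4T}N\Big)^2\left(\frac{R'(0)^2\zeta^2(\mu^2-1)}{(1-\mu^3)^2}+O(\eps)\right)+O(\eta^5),
\end{equation}
where only the last implied constant depends on $\eps$. As $\eps\to0$, we have $R'(0)=1-3p^2-2p\theta\to-2(1+\theta)$. We can thus fix a rational $\eps$ for which Lemma~\ref{lem:base} holds and, uniformly in $g$, $\alpha$ is bounded below by a positive constant and the coefficient of $\eta^4$ in \eq{det} is bounded away from zero.

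\emph{The cost of leaving both cycles.} Put $\bar r_+=F(012)/3$ and $\bar r_-=F(021)/3$. Let $l_-$ be the total length of the pieces of $u$ that are powers of $021$, and let $l_+=|u|-l_-$. By Lemma~\ref{lem:cut}, the function
\[
\Omega(u)=F(u)-l_+\bar r_+-l_-\bar r_-
\]
and its derivatives of order at most three are $O(\bad(u))$. Its Taylor coefficients of orders zero and one in $\eta$ vanish. Hence
\[
\Omega(u)=-\alpha\eta^2\big(Q(u)-\bar Q|u|\big)+O\big(\eta^3\bad(u)\big).
\]
By Lemma~\ref{lem:convex}, we can fix $\eta>0$ so small that the following hold.
\begin{itemize}
\item The weights are positive, and there is $c_1>0$ with $\Omega(u)\leqslant-c_1\bad(u)$ for all $u$ and $g$.
\item The vectors $r^+$ and $r^-$ are linearly independent for all $g$.
\item Both $\bar r_+$ and $\bar r_-$ are positive at $g=0$ and negative at $g=g_1$.
\item The last two conditions of Proposition~\ref{prop:clock}(ii) hold for all $g$ and for every renaming of the letters.
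\end{itemize}
The last item follows by continuity from $\eta=0$, where $S(\tau^*)=TI$ and $\Psi(e_x)=\sum_kh_k$.

\emph{Selecting one cycle.} By the intermediate value theorem, choose $g$ with $\max(\bar r_+,\bar r_-)=0$. After exchanging the letters $1$ and $2$, and the signs $+$ and $-$, if necessary, we have $\bar r_+=0\geqslant\bar r_-$. In either case, $l_-$ is at least the total length of the pieces that are powers of $021$.

Now vary the scales $s=(s_0,s_1,s_2)$, so that $F(012)=s\cdot r^+$ and $F(021)=s\cdot r^-$. By linear independence, there are vectors $s$ arbitrarily near $\mathbf 1$ with $s\cdot r^+=0>s\cdot r^-$. Since $\Omega(u)$ has gradient $O(\bad(u))$, a sufficiently near choice preserves the last item above and gives
\[
F(u)\leqslant\tfrac13(s\cdot r^-)\,l_--\tfrac12c_1\bad(u)\qquad\text{for all }u .
\]
As $\slip(u)\leqslant l_-+5\bad(u)$, part (i) follows. Finally, $r^+\neq0$. A cyclic renaming of the letters, which preserves (i), therefore gives $\ell_0(\tau^*)\neq0$.
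\end{proof}

\section{Calculating the effects of the markers}\label{si:markers}
In this section, constants may depend on the background networks. They do not depend on $m$, on the word $u$, or on the sufficiently small numbers $\eps_1\geqslant\eps_2\geqslant\eps_3$. Define
\[
\Delta_j=M[X_0+E_j]-M[X_0],\qquad \psi_j=\widetilde s_j\,\ell[X_0+E_j]-s_0\,\ell[X_0]+\Psi\circ\Delta_j .
\]
Both have norm $O(\eps_1)$.

Consider the sequence that repeats a word $u$ without slips. Replacing each marker by $0$ gives the background sequence. Let $M_{t,s}$ be the ordered product of the background operators at the times strictly between $s$ and $t$. For a tuple $\bt=(t_1<\dots<t_k)$ of times carrying the markers $\mk{j_1},\dots,\mk{j_k}$, put
\[
\chi(\bt)=M_{t_k,t_{k-1}}\Delta_{j_{k-1}}\cdots M_{t_2,t_1}\Delta_{j_1}\tau^*,\qquad \Theta(\bt)=\psi_{j_k}\big(\chi(\bt)\big).
\]
For $k=1$, this means $\chi(\bt)=\tau^*$.

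\begin{lemma}\label{lem:expand}
For small $\eps_1$, we have $F(u)=\sum_{\bt}\Theta(\bt)$, summed over all nonempty tuples of marker times modulo translation by $|u|$. The sum converges absolutely. The terms of all tuples that begin with a given $\bt$, including $\bt$ itself, add up to $\Theta(\bt)+O(\eps_1^2\|\chi(\bt)\|)$.
\end{lemma}
\begin{proof}
Subtract the background solution from \eq{rec} and iterate. The state at time $t$ exceeds the background state by
\[
\sum_{\bt:\ t_k<t}M_{t,t_k}\Delta_{j_k}\chi(\bt).
\]
Since $\|M_{t,s}\|\leqslant\lambda^{t-s-1}$, summing over one additional time multiplies norm bounds by $O(\eps_1)$. This proves absolute convergence and the last claim.

Write each reward functional as the background functional plus, at marker times, a correction. The background functionals applied to the background states sum to zero, as $F(012)=0$. Applied at all later times to the contribution of $\bt$, they give $\Psi(\Delta_{j_k}\chi(\bt))$. At a marker time $t$, the state is the sum of $\chi(\bt)$ over the tuples ending at $t$. The corrections therefore supply the remaining two terms of $\psi_{j_k}$.
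\end{proof}

Call a symmetric $n\times n$ matrix \emph{crossing} if its diagonal blocks, with respect to the cells, vanish. If $Z$ is crossing, then by \eq{id} a background step maps $\iota(Z)$ to $\iota(Z')$, where
\begin{equation}\label{eq:block}
Z'_{VV'}=\mu Z_{VV'}+\big((X_a)_{VV}Z_{VV'}+Z_{VV'}(X_a)_{V'V'}\big)/N
\end{equation}
for all cells $V,V'$. The reward of this step is zero, because $R(X_a)$ is block diagonal. Thus $\Psi(\iota(Z))=0$. \eq{block} multiplies blocks within a repetition gadget by $\nu_1$, and blocks within an order gadget by $\nu_2$. It multiplies the Frobenius norm of a block within the polynomial gadget by at most $\nu_3$.

\begin{lemma}\label{lem:paths}
Let $k\geqslant2$, and suppose that $j_1,\dots,j_{k-1}$ are distinct.
\begin{enumerate}
\item[(i)] We have $\chi(\bt)=\iota(Z)$ with $Z$ crossing. A block $Z_{VV'}$ can be nonzero only if $V$ and $V'$ are the ends of a path in a gadget that consists of exactly one link of each of $\mk{j_1},\dots,\mk{j_{k-1}}$.
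\item[(ii)] The part of $Z$ in the order gadgets is $O(\eps_2\nu_2^{t_k-t_1})$, and the part in the polynomial gadget is $O(\eps_3\nu_3^{t_k-t_1})$. The part in the repetition gadgets vanishes unless $k=2$.
\item[(iii)] If $j_k$ also differs from the earlier indices, then
\[
\Theta(\bt)=\widetilde s_{j_k}\tr\big(R(X_0+E_{j_k})Z\big).
\]
This can be nonzero in only two cases. Either $k=2$ and $j_1=j_2+1$, and only the corresponding order gadget contributes. Or $k=10$ and $j_{10}=9$, and only the polynomial gadget contributes.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $S^*$ is block diagonal, $\{E_{j_1},S^*\}$ is supported on the links of $\mk{j_1}$. Background steps preserve the support. A new marker $\mk j$ replaces $Z$ by $\{E_j,Z\}/N$, which extends the path at one end by a link of $\mk j$. This link has not been used, because $j$ is new. The path cannot close, because each cycle has two more links than it has owners. This proves (i) by induction. Part (ii) follows from \eq{block} and $k\leqslant11$.

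In (iii), the same argument shows that $\{E_{j_k},Z\}$ is crossing, so $\Psi(\Delta_{j_k}\iota(Z))=0$. Also $\ell[X_0](\iota(Z))=0$, and the formula follows. An off-diagonal block of $R(X_0+E_{j_k})$ can be nonzero only between cells that are connected by links of $\mk{j_k}$. The path in (i) has no such links. Hence the gadget must be a cycle, and $\mk{j_k}$ must own the entire complementary arc. The path cannot contain three links with the same owner, so $\mk{j_k}$ is the marker that owns three links of this cycle. The path then consists of all the other links, which leaves the two cases stated.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:markers}]
Tuples of length one contribute zero, by \eq{tune} and because $\{E_j,S^*\}$ is crossing. We divide the other tuples into three classes.

\emph{Runs.} We follow the block $Z_{V_iV_0}$. Just after $\mk0$, the block $Z_{V_1V_0}$ equals $(\eps_3/N)B_1^{-1}\varphi_m$. By \eq{block}, a background step of phase $a$ multiplies $Z_{V_iV_0}$ by $\mu A_{ia}$. By \eq{factor}, the $3n_i+2$ steps between $\mk{i-1}$ and $\mk i$ therefore multiply it by $\mu^{3n_i+2}U_i^{n_i}B_i$. For $i\leqslant8$, marker $\mk i$ then transfers it to $Z_{V_{i+1}V_0}$ with the factor $(\eps_3/N)B_{i+1}^{-1}$. Just before $\mk9$, we thus have
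\[
Z_{V_9V_0}=(\eps_3/N)^9\,\mu^{18+3(n_1+\dots+n_9)}\,U_9^{n_9}\cdots U_1^{n_1}\varphi_m .
\]
The cells $V_9$ and $V_0$ are three links of $\mk9$ apart, and $R$ is a cubic with leading coefficient $-1$. Hence $R(X_0+E_9)_{V_0V_9}=-\eps_3^3\,\mathrm{ev}_0$, and
\[
\Theta(\bt)=-2\,\widetilde s_9\,\eps_3^{12}N^{-9}\mu^{18+3(n_1+\dots+n_9)}\,\varphi_m(\omega n_1,\dots,\omega n_9).
\]
These terms form the sum in \eq{main}. We define $-\Pen(u)$ to be the total of the remaining two classes.

\emph{Other tuples of distinct markers.} Suppose that $\bt=(s,t)$ carries $\mk{j+1},\mk j$. Let $x,x'$ be the ends of the link of $\mk{j+1}$ in their order gadget. The same calculation gives
\[
\Theta(\bt)=-2\,\widetilde s_j\,\eps_2^4N^{-1}\big(S^*_{xx}+S^*_{x'x'}\big)\,\nu_2^{\,t-s-1}.
\]
These terms total at most $-c_2\eps_2^4\Inv(u)$, for a constant $c_2>0$.

By Lemma~\ref{lem:paths}, every other nonzero term in this class uses all ten markers in an order that is not increasing. It is $O(\eps_3\nu_3^L)$, where $L=t_k-t_1$ is the span. Such a tuple contains times $s<t$ carrying $\mk{j+1},\mk j$ for some $j$. A given pair lies in $O(L^8)$ such tuples of span $L$, and
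\[
\sum_{L\geqslant t-s}L^8\nu_3^L=O(\nu_2^{\,t-s}).
\]
The total of this class is therefore at most
\begin{equation}\label{eq:inv}
\big(-c_2\eps_2^4+O(\eps_3)\big)\Inv(u),
\end{equation}
and its absolute value is $O(\Inv(u))$.

\emph{Tuples with a repeated marker.} Group these by their shortest initial segment $\bt$ that contains a repetition. The group of $\bt$ contributes $\psi_{j_k}(\chi(\bt))+O(\eps_1^2\|\chi(\bt)\|)$, by Lemma~\ref{lem:expand}. Parts (i) and (ii) of Lemma~\ref{lem:paths} apply to $\chi(\bt)=\iota(Z)$.

The part of $Z$ outside the repetition gadgets contributes $O(\eps_2\nu_2^L)$, where $L$ is the span of $\bt$. The segment has at most eleven times, and it contains a pair $s<t$ carrying equal markers. A given pair lies in $O(L^9)$ such segments of span $L$. Since $\nu_2<\nu_1$, these contributions total $O(\eps_2\Rep(u))$.

The part in the repetition gadgets occurs only when $\bt=(s,t)$ carries $\mk j,\mk j$. It consists of the two symmetric entries on the repetition link $xx'$ of $\mk j$, with value
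\[
z=\eps_1N^{-1}\big(S^*_{xx}+S^*_{x'x'}\big)\,\nu_1^{\,t-s-1}>0 .
\]
Here $R(X_0+E_j)_{xx'}=R'(y_1)\eps_1-\eps_1^3$, and $\Delta_j$ maps this part of the state to $\eps_1z(e_x+e_{x'})/N$. Its contribution, including the error term, is
\[
\eps_1z\Big(2s_0R'(y_1)+\frac{\Psi(e_x)+\Psi(e_{x'})}N+O(\eps_1)\Big).
\]
By \eq{repel}, there is a constant $c_3>0$ such that the total of this class is at most
\begin{equation}\label{eq:rep}
\big(-c_3\eps_1^2+O(\eps_1^3)+O(\eps_2)\big)\Rep(u).
\end{equation}
Its absolute value is $O(\Rep(u))$.

Choose $\eps_1$ small, and then $\eps_2$ so small that the coefficient in \eq{rep} is negative. Finally, choose $\eps_3$ so small that the coefficient in \eq{inv} is negative. Then $0\leqslant\Pen(u)\leqslant C(\Rep(u)+\Inv(u))$ for every $m$ and every word $u$ without slips.
\end{proof}

\end{document}
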